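# ON THE OPTIMAL CONVERGENCE EXPONENT AND THE CHOICE OF KERNEL FOR NONDEGENERATE ANALYTIC JOINT PROBABILISTIC CONSTRAINTS WITH GAUSSIAN INPUTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel density estimation (KDE) turns a joint probabilistic constraint into a smooth deterministic one. We determine how fast this approximation can converge when the uncertainty is Gaussian and the $N$ sample points and their real weights may be chosen. We assume that the constraints are uniformly analytic, that the influence of the $j$-th random variable decays like $j^{-\beta}$ with $\beta>1$, and that the gradients of the active constraints are uniformly linearly independent. We prove four theorems. (1) An explicit kernel with a logarithmic bandwidth approximates the probability with error $N^{-r}$ for every $r<2\beta-1$, uniformly in the decision and in the number of random variables. (2) If the exact problem is stable, the optimal solutions converge at the same rate. (3) No deterministic algorithm has a larger worst-case exponent. (4) With samples and bandwidth chosen in advance, an even Schwartz kernel attains this exponent for all values of the constants in the assumptions if and only if all its moments of positive order vanish. Every other such kernel, including the Gaussian one, is limited to the Monte Carlo exponent $1/2$ in this sense.

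**Keywords.** Chance constraints; Kernel density estimation; Convergence rates; Sparse grids; Stochastic optimization.

**2020 Mathematics Subject Classification.** 90C15, 62G07, 65D32.

## 1. Introduction and Motivation

A probabilistic constraint requires several random inequalities to hold together with a prescribed probability. In network and control problems the law of the uncertainty is often known, but every evaluation of the inequalities needs a simulation, and the set of feasible realizations has no convenient description. The KDE approach [1, 2, 3] avoids this set. It estimates the density of the vector of constraint values and integrates it over an orthant. A related smoothing of the sample average approximation is studied in [4].

Schuster [3] considered the convergence of the resulting optimization problems in a Banach space. He left open how fast their solutions converge, and what this means for the choice of kernel and bandwidth. Independent samples already produce an error of order $N^{-1/2}$ in a single probability. When the law is known, as in [3], the samples can be chosen instead. For smooth expectations this makes a large difference. If the integrand is holomorphic and the influence of the $j$-th variable decays like $j^{-\beta}$, sparse grids reach every exponent below $2\beta-1$ for uniformly distributed variables [5]. Dimension-independent rates for Gaussian variables can be found in [6].

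A probability has a discontinuous integrand, and the existing remedies recover only part of this speed.

- For the KDE with a nonnegative kernel and quasi-Monte Carlo or stratified points, the bounds in [7] improve on Monte Carlo only in fewer than five dimensions.
- Preintegration gives almost first order convergence for one inequality that is monotone in one variable [8]. It has also been combined with sparse grids [9]. With several inequalities, integrating out one variable generally leaves kinks where the binding inequality changes. The same happens in the spheric radial decomposition [10, 11].
- One can replace the constraint function by a surrogate. The optimal exponent for $L^2$-approximation of comparable holomorphic classes is $\beta-1/2$ (see [12]), and the discontinuous integral remains to be computed.

We show that, for analytic constraints with a linear independence condition, the multivariate KDE attains the full exponent $2\beta-1$, up to an arbitrarily small loss. For stable problems this also holds for the optimal solutions. We prove that the exponent is optimal, and we characterize the kernels that attain it. We are not aware of a published result of this order for nonlinear joint probabilistic constraints.

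The mechanism is as follows. The joint distribution function of the constraint values is analytic near the origin, with bounds that do not depend on the dimension. A kernel of infinite order therefore has negligible bias at a bandwidth that is only a negative power of $\log N$. At this bandwidth the smoothed indicator is almost as easy to integrate as the constraint function.

Several ingredients are classical. Kernels of infinite order are well known in statistics [13], and ours comes from Ingham's construction [14]. The idea of computing a smooth distribution from smooth expectations is used in multilevel Monte Carlo methods [15, 16]. Lemma 4.1 is a holomorphic, dimension-free version of the transformation method for probability functions [17]. Lemma 4.3 uses the cancellation of linear terms from [5]. We need to track its dependence on a shrinking radius of holomorphy. Lemma 4.4 is a smoothed version of Alexander's half-space discrepancy bound [18], proved by the Fourier method (cf. [19]).

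Section 2 introduces the problem, the assumptions and the estimator. Section 3 contains the four theorems. We prove four auxiliary lemmas in Section 4.1 and the theorems in Section 4.2. No result of [3] is used in the proofs.

## 2. Mathematical Modelling

### 2.1. Optimization with probabilistic constraints

Let $\mathscr X$ be a nonempty subset of a Banach space $\mathscr V$, and let $f:\mathscr X\to\mathbb R$ and $g:\mathscr X\times\mathbb R^d\to\mathbb R^m$. Let $\xi$ be a standard Gaussian vector in $\mathbb R^d$, with law $\gamma$ and density $\rho$. Means and correlations are absorbed into $g$. We write $\Phi$ for the univariate standard normal distribution function. For $\alpha\in(0,1)$, consider

$$\min_{x\in\mathscr X} f(x)\qquad\text{s.t.}\qquad p(x):=\mathbb P\big(g(x,\xi)\le0\big)\ge\alpha, \tag{$\mathrm P_\infty$}$$

and denote its optimal value by $v(\alpha)$.

Fix $\beta>1$, $a\ge0$ and $L\ge1$. For $z\in\mathbb C^d$ and $y\in\mathbb R^d$, put

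$$b_j:=j^{-\beta},\qquad \|z\|_b:=\sum_{j=1}^d b_j|z_j|,\qquad \Lambda(y):=L(1+\|y\|_b)^a.$$

Balls and distances in $\mathbb C^d$ refer to $\|\cdot\|_b$, and $|\cdot|$ is the Euclidean norm. With $Dg$ denoting the Jacobian with respect to $y$, define

$$\Gamma:=Dg\,Dg^{\top}+\operatorname{diag}\big(s(g_1),\dots,s(g_m)\big),\qquad s(u):=\frac{u^2}{1+u^2}.$$

We make the following assumptions for all $x,x'\in\mathscr X$ and $y\in\mathbb R^d$.

**(A1)** Each $g_k(x,\cdot)$ extends holomorphically to the ball $\|z-y\|_b<1/\Lambda(y)$, and on this ball

$$|g_k(x,z)-g_k(x,y)|\le1,\qquad |g_k(x,z)-g_k(x',z)|\le\Lambda(y)\|x-x'\|.$$

**(A2)** If $\max_k g_k(x,y)\le1/\Lambda(y)$, then $\Gamma(x,y)\succeq\Lambda(y)^{-2}I$.

By the Schwarz lemma, (A1) implies

$$|g_k(x,z)-g_k(x,y)|\le\Lambda(y)\|z-y\|_b,\qquad|\partial_jg_k(x,y)|\le\Lambda(y)b_j. \tag{2.1}$$

The matrix $\Gamma$ is positive definite exactly when the gradients of the constraints with $g_k=0$ are linearly independent. So (A2) is a quantitative linear independence constraint qualification. It does not require monotonicity, convexity, or a joint density of $g(x,\xi)$. The case $a=0$ is the uniform one described in the abstract. For $a>0$, both conditions may deteriorate polynomially at infinity.

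**Example 2.1 (Pipes with random friction).** Consider $m$ pipes with given stationary gas flows and friction coefficient $\exp(\sum_j\xi_j\psi_j)$, where $\|\psi_j\|_\infty\le C_0b_j$. Bounds on the losses of squared pressure take the form

$$g_k(x,\xi)=\log\int_{\text{pipe }k}\exp\Big(\sum_j\xi_j\psi_j\Big)-x_k\le0.$$

A complex perturbation with $\|z-y\|_b<1/(4C_0)$ changes the integral by a relative amount of at most $e^{1/4}-1$. Hence (A1) holds with $a=0$.

Suppose that the modes separate the pipes, in the sense that some matrix $V$ satisfies $|\sum_jV_{jl}\psi_j-\delta_{kl}|\le1/(2m)$ on pipe $k$ for all $k,l$. The entry $(Dg\,V)_{kl}$ is a weighted average of this sum over pipe $k$. Thus $\|Dg\,V-I\|\le1/2$ and $\Gamma\succeq(2\|V\|)^{-2}I$, which gives (A2). Adding further modes does not change $L$.

**Example 2.2 (Polynomial constraints).** Let $g$ be polynomial and $\mathscr X\subset\mathbb R^n$ compact and semialgebraic. Suppose that the active gradients are linearly independent wherever $g\le0$. Then $\lambda_{\min}(\Gamma)+\max\{0,g_1,\dots,g_m\}$ is positive, continuous and semialgebraic on $\mathscr X\times\mathbb R^d$. Its reciprocal grows at most polynomially [20, Proposition 2.6.2]. So (A1) and (A2) hold for one value of $a$ and every $\beta$, with $L$ depending on $\beta$ and $d$.

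For the convergence of solutions we also use a stability property of the exact problem, of the type studied in [21].

**(S)** There are an open interval $\mathcal I\ni\alpha$, a constant $c_S\ge1$ and solutions $x(\alpha')$ of $(\mathrm P_\infty)$ at the levels $\alpha'\in\mathcal I$ such that $x(\cdot)$ and $v(\cdot)$ are $c_S$-Lipschitz on $\mathcal I$, and

$$\min\{\|x-x(\alpha')\|,1\}^2\le c_S\big(f(x)-v(\alpha')\big)\qquad\text{whenever }x\in\mathscr X,\ p(x)\ge\alpha'.$$

### 2.2. Kernel density estimation

A *kernel* is an even real Schwartz function $K$ with $\int K=1$. It has *infinite order* if $\int t^nK(t)\,dt=0$ for all $n\ge1$, and *finite order* otherwise. Nonnegative kernels have finite order. We write

$$\bar K(u):=\int_{-\infty}^uK(t)\,dt,\qquad\hat K(\omega):=\int K(t)e^{\mathrm i\omega t}\,dt,\qquad K_h:=h^{-1}K(\cdot/h).$$

A *design* of size $N$ consists of at most $N$ points $y_i\in\mathbb R^d$ with weights $w_i\in\mathbb R$. We identify it with the functional $Q\phi=\sum_iw_i\phi(y_i)$. The KDE with bandwidth $h$ is the function $t\mapsto\sum_iw_i\prod_kK_h(t_k-g_k(x,y_i))$. Its integral over $(-\infty,0]^m$ is

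$$p_N(x):=Q\phi_x,\qquad\phi_x(y):=\prod_{k=1}^m\bar K\Big(-\frac{g_k(x,y)}h\Big). \tag{2.2}$$

Independent points with weights $1/N$ and a nonnegative kernel give the product kernel estimator used in [2, 3]. The approximated problem is

$$\min_{x\in\mathscr X}f(x)\qquad\text{s.t.}\qquad p_N(x)\ge\alpha. \tag{$\mathrm P_N$}$$

Our explicit kernel is

$$K_*(t):=\frac{\sin(t/2)}{\pi t}\prod_{n\ge2}\frac{\sin(c_nt)}{c_nt},\qquad c_n:=\frac1{10\,n\log^2n}.$$

Its Fourier transform is the convolution of $\mathbf 1_{[-1/2,1/2]}$ with the uniform laws on the intervals $[-c_n,c_n]$. Since $\sum c_n<1/4$, this transform equals $1$ near zero and vanishes outside $[-1,1]$. For large $|t|$, at least $c|t|/\log^2|t|$ factors of the product have modulus at most $1/e$. It follows that $K_*$ is an entire kernel of infinite order and that, for every $\theta\in(0,1)$,

$$|K_*(t)|\le C_\theta e^{-|t|^\theta}\quad(t\in\mathbb R),\qquad|K_*(w)|+|\bar K_*(w)|\le Ce^{|\operatorname{Im}w|}\quad(w\in\mathbb C). \tag{2.3}$$

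## 3. Main Results

**Theorem 3.1.** *Let $a\ge0$, $\beta>1+9a/2$ and $0<r<2\beta-1$. Use the kernel $K_*$ and the bandwidth*

$$h=(\log N)^{-\sigma},\qquad\text{where }1+4a<\sigma<\beta-a/2.$$

*There are designs of size $N$, depending only on $N,d,a,\beta,\sigma,r$, with the following property. If $g$ satisfies (A1) and (A2) and $N\ge N_0$, then the error $e_N:=p_N-p$ satisfies*

$$|e_N(x)|\le N^{-r},\qquad|e_N(x)-e_N(x')|\le N^{-r}\|x-x'\|+N^{-2r} \tag{3.1}$$

*for all $x,x'\in\mathscr X$. The number $N_0$ depends only on $a,\beta,\sigma,r,m,L$.*

**Theorem 3.2.** *In the setting of Theorem 3.1, every solution $x_N$ of $(\mathrm P_N)$ satisfies*

$$p(x_N)\ge\alpha-N^{-r},\qquad v(\alpha-N^{-r})\le f(x_N)\le v(\alpha+N^{-r}). \tag{3.2}$$

*If (S) also holds, then for all sufficiently large $N$,*

$$\|x_N-x(\alpha)\|+|f(x_N)-v(\alpha)|\le CN^{-r}.$$

*Here $C$ depends only on $c_S$, and the threshold for $N$ only on $N_0,r,c_S,\alpha,\mathcal I$.*

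A *deterministic algorithm with $N$ samples* chooses $y_1,\dots,y_N$ successively, using the earlier answers. For each point it learns $g(\cdot,y_i)$ and $Dg(\cdot,y_i)$ on all of $\mathscr X$. It then returns a decision.

**Theorem 3.3.** *Let $\beta>1$, $\alpha\in(0,1)$, $\mathscr X=\mathbb R$, $f(x)=x$, $m=1$ and $d=2N+1$. For every deterministic algorithm with $N$ samples, there is a convex $g$ for which the returned decision has distance at least*

$$c(\alpha,\beta)\,N^{-(2\beta-1)}$$

*from the solution, where $c(\alpha,\beta)>0$. This $g$ satisfies (A1) and (A2) with $a=0$ and $L=2$, and it satisfies (S) with constants independent of $N$.*

**Theorem 3.4.** *Let $\beta>1$ and $a=0$, and let $K$ be a kernel.*

*(i) Suppose that $K$ has infinite order. For all $m$, $L$ and $0<r<2\beta-1$ there is $N_0$ such that, for every $d$ and $N\ge N_0$, one design of size $N$ and one bandwidth give $\sup_x|e_N(x)|\le N^{-r}$ for all $g$ satisfying (A1) and (A2).*

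*(ii) Let $\eta>0$. Suppose that $K$ has finite order, or that only bandwidths $h\le N^{-\eta}$ are admitted, or that no smoothing is used, i.e., $\phi_x=\mathbf 1_{\{g(x,\cdot)\le0\}}$. Then there are $d$ and $L$ such that, for all large $N$, every design of size $N$ and every admitted bandwidth give*

$$\sup_x|e_N(x)|\ge N^{-1/2-\eta}$$

*for some single affine constraint on $\mathscr X=\mathbb R$ satisfying (A1) and (A2).*

The first two theorems give the speed of convergence. For example, if $a=0$ and $\beta=3$, accuracy $\varepsilon$ in the probability needs $\varepsilon^{-1/5-o(1)}$ samples, compared with order $\varepsilon^{-2}$ for Monte Carlo. The same samples serve all decisions, and no derivatives of $g$ are needed. Neither $L$ nor $m$ enters the design or the bandwidth. In Example 2.2 every algebraic rate is attained.

The third theorem shows that the exponent is a property of the problem class. Adaptivity, gradients and convexity do not allow a deterministic method to improve it.

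The fourth theorem settles the choice of kernel. Among the exponents that can be guaranteed for every $L$, a kernel reaches either all those below $2\beta-1$ or none above $1/2$. Part (ii) also shows that smoothing is necessary in (2.2), and that no fixed negative power of $N$ is a good bandwidth for all $L$. This explains the logarithmic bandwidth in Theorem 3.1.

## 4. Proof of the Main Results

The letters $c,C$ denote positive constants that may change from line to line. They do not depend on $d$, except in Lemma 4.4 and the proof of Theorem 3.4 (ii). Since $\mathbb Ee^{t|\xi_j|}=2\Phi(t)e^{t^2/2}\le e^{t+t^2/2}$ for $t\ge0$, we have

$$\mathbb Ee^{\|\xi\|_b}\le C,\qquad\mathbb P(\|\xi\|_b>R)\le Ce^{-cR^2}. \tag{4.1}$$

### 4.1. Auxiliary lemmas

**Lemma 4.1.** *Assume (A1) and (A2). Fix $x\in\mathscr X$ and $R\ge1$, and put $\Lambda:=L(1+R)^a$ and $F(t):=\mathbb P(g(x,\xi)\le t)$. There is a holomorphic function $G$ on the polydisc $|t|_\infty<\varrho:=c\Lambda^{-8}$ such that $|G|\le C$ and, at its real points,*

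$$|F(t)-G(t)|\le\mathbb P(\|\xi\|_b>R-1).$$

*The constants depend only on $m$ and $\beta$.*

*Proof of Lemma 4.1.* We omit $x$. The plan is to map $\{g\le0\}$ to $\{g\le t\}$ by a transformation that is holomorphic in $t$.

Let $\|w\|_*:=\max_j|w_j|/b_j$ be the dual norm of $\|\cdot\|_b$. Note that $\|w\|_b+|w|\le C\|w\|_*$. Put

$$E^+:=\{y\in\mathbb R^d:\|y\|_b\le R,\ \max_kg_k(y)\le1/\Lambda\},\qquad E:=\{y\in E^+:g(y)\le0\}.$$

The extensions in (A1) agree on overlaps by the identity theorem. Within distance $1/(2\Lambda)$ of $E^+$, (2.1) and Cauchy's estimates give

$$|\operatorname{Im}g_k|\le\tfrac12,\qquad\|\nabla g_k\|_*\le C\Lambda,\qquad\|\nabla^2g_k\,w\|_*\le C\Lambda^2\|w\|_b. \tag{4.2}$$

So $\Gamma$ extends holomorphically to this set, and $\|\Gamma(z)-\Gamma(y)\|\le C\Lambda^3\|z-y\|_b$ for $y\in E^+$ and $\|z-y\|_b\le1/(2\Lambda)$. Let $U\subset\mathbb C^d$ be the open neighborhood of $E^+$ of radius $\delta_0:=c_1\Lambda^{-5}$. For small $c_1$, (A2) yields $\|\Gamma(z)^{-1}\|\le2\Lambda^2$ on $U$.

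For $z\in U$ and $\lambda\in\mathbb C^m$ with $|\lambda|\le c_2\Lambda^{-6}$, define

$$H_k(z,\lambda):=g_k\big(z+Dg(z)^\top\lambda\big)-g_k(z)+\lambda_ks(g_k(z)).$$

For small $c_1,c_2$, the shifted point lies in the range of (4.2). Hence $H(z,0)=0$ and

$$\|\partial_\lambda H(z,\lambda)-\Gamma(z)\|=\big\|\big(Dg(z+Dg(z)^\top\lambda)-Dg(z)\big)Dg(z)^\top\big\|\le C\Lambda^4|\lambda|\le\tfrac14\Lambda^{-2}.$$

Let $|t|_\infty<\varrho=c\Lambda^{-8}$ with $c$ small. Then $\lambda\mapsto\lambda-\Gamma(z)^{-1}(H(z,\lambda)-t)$ maps the ball $|\lambda|\le c_2\Lambda^{-6}$ into itself and contracts by the factor $1/2$. Its fixed point $\lambda(z,t)$ solves $H=t$ and satisfies $|\lambda|\le4\Lambda^2|t|\le1$. As the uniform limit of the iterates starting at zero, it is holomorphic in $(z,t)$ and real for real arguments.

Put $u_t(z):=Dg(z)^\top\lambda(z,t)$ and $\Psi_t(z):=z+u_t(z)$. Then $\|u_t\|_*\le C\Lambda^3\varrho\le\epsilon\delta_0$, where $\epsilon$ is as small as we wish after decreasing $c$. Within distance $\delta_0/2$ of $E^+$, Cauchy's estimate gives

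$$|\partial_i(u_t)_j|\le2\epsilon\,b_ib_j. \tag{4.3}$$

We choose $\epsilon$ so that, on this set, $\|u_t\|_*\le1$, $\|u_t\|_b\le\delta_0/4$, and $Du_t$ has norm at most $1/2$ as an operator on $(\mathbb C^d,\|\cdot\|_b)$.

Now let $t$ and $y\in U$ be real. The equation $H=t$ reads

$$g_k(\Psi_t(y))-t_k=g_k(y)-\lambda_ks(g_k(y)).$$

Since $|\lambda_k|\le1$ and $s(u)\le|u|/2$, the right-hand side has the sign of $g_k(y)$. Thus

$$g(\Psi_t(y))\le t\iff g(y)\le0. \tag{4.4}$$

The map $\Psi_t$ is injective on $E$. Indeed, two points with the same image have distance at most $\delta_0/2$, and $u_t$ contracts the segment between them.

Next let $g(y^*)\le t$ and $\|y^*\|_b\le R-1$. Then $y^*\in E^+$, and $y\mapsto y^*-u_t(y)$ is a contraction of the closed real ball of radius $\delta_0/2$ around $y^*$. By (4.4) its fixed point belongs to $E$. Therefore

$$\{g\le t\}\cap\{\|y\|_b\le R-1\}\subseteq\Psi_t(E)\subseteq\{g\le t\}. \tag{4.5}$$

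For complex $t$, define the holomorphic function

$$G(t):=\int_E\rho(y+u_t(y))\det(I+Du_t(y))\,dy.$$

For real $t$ the determinant is positive, so $G(t)=\gamma(\Psi_t(E))$. Now (4.5) gives the bound on $F-G$. For complex $t$, (4.3) implies

$$|\det(I+Du_t)|\le\prod_j\Big(1+2\epsilon b_j\sum_ib_i\Big)\le C.$$

Moreover, $|\rho(y+u_t)|\le\rho(y)\exp(\|y\|_b\|u_t\|_*+|u_t|^2/2)\le C\rho(y)e^{\|y\|_b}$. Hence $|G|\le C$ by (4.1). $\square$

With $F$ as above and $\mathbf K(t):=\prod_kK(t_k)$, Fubini's theorem and the evenness of $K$ give

$$\int\phi_x\,d\gamma=\int_{\mathbb R^m}F(ht)\mathbf K(t)\,dt. \tag{4.6}$$

The next lemma therefore controls the bias.

**Lemma 4.2.** *Let $K=K_*$ and $\theta\in(0,1)$. Let $F:\mathbb R^m\to[0,1]$ be measurable. Suppose that $G$ is holomorphic with $|G|\le A$ on $|t|_\infty<\varrho$, and that $|F-G|\le\epsilon$ at the real points of this polydisc. Then*

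$$\Big|\int F(ht)\mathbf K(t)\,dt-F(0)\Big|\le C\epsilon+C(1+A)e^{-c(\varrho/h)^\theta},$$

*with constants depending only on $m$ and $\theta$.*

*Proof of Lemma 4.2.* Put $T:=\varrho/(2h)$ and $n:=\lfloor\theta T^\theta/2\rfloor$. Let $G_n$ be the Taylor polynomial of $G$ at zero of total degree $n$. Since $K$ has infinite order, $\int G_n(ht)\mathbf K(t)\,dt=G(0)$, which differs from $F(0)$ by at most $\epsilon$.

By Cauchy's estimate, the homogeneous part of $G$ of degree $i$ is bounded by $A(|t|_\infty/\varrho)^i$. For $|t|_\infty\le T$ we thus have $|F(ht)-G_n(ht)|\le\epsilon+A2^{-n}$. For $|t|_\infty>T$ we use $\log u\le u^\theta/\theta$ to obtain

$$|F(ht)-G_n(ht)|\le1+2A(|t|_\infty/T)^n\le1+2A\exp(|t|_\infty^\theta/2).$$

By (2.3), $|\mathbf K(t)|\le C\exp(-|t|_\infty^\theta)$. Integrating both bounds against $|\mathbf K|$ proves the lemma. $\square$

**Lemma 4.3.** *Let $1<r<2\beta-1$, $0<\delta\le1$ and $B=\prod_j[-R_j,R_j]$ with $R_j\ge1$. Let $\gamma_B$ be $\gamma$ conditioned on $B$. For every $N$ there is a design $Q$ of size $N$, with points in $B$ and $\sum_i|w_i|\le N$, such that*

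$$\Big|Q\phi-\int\phi\,d\gamma_B\Big|\le A\exp\big(C\delta^{-2/(r-1)}\big)N^{-r}$$

*whenever $\phi$ is holomorphic and bounded by $A$ on the complex $\delta$-neighborhood of $B$. The constant $C$ depends only on $\beta$ and $r$.*

*Proof of Lemma 4.3.* Fix an integer $\kappa>2r$. We first consider one coordinate $j$. Let $\mu$ be the $j$-th marginal of $\gamma_B$. For $l\ge0$, let $\mu_l$ be $\mu$ conditioned on $[-2^{l/2},2^{l/2}]$, and let $Q_l$ be the Gauss rule for $\mu_l$ with $2^l$ nodes. In particular, $Q_0$ is evaluation at zero. With supremum norms on $[-R_j,R_j]$, we claim that

$$\Big|Q_l\psi-\int\psi\,d\mu\Big|\le C2^{-l\kappa/2}\big(\|\psi''\|_\infty+\|\psi^{(\kappa)}\|_\infty\big). \tag{4.7}$$

All of $\mu$, $\mu_l$ and $Q_l$ are symmetric probability measures. We may therefore subtract an affine function and assume $|\psi(y)|\le\|\psi''\|_\infty y^2/2$. Replacing $\mu$ by $\mu_l$ then costs at most $Ce^{-2^l/4}\|\psi''\|_\infty$.

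By Jackson's theorem, $\psi$ can be approximated on $[-T,T]$ by polynomials of degree $n\ge\kappa$ with error $C_\kappa(T/n)^\kappa\|\psi^{(\kappa)}\|_\infty$. Since $Q_l$ is exact for $\mu_l$ in degree $2^l$, this proves (4.7) when $2^l\ge\kappa$. For the finitely many other $l$, the quadratic bound on $\psi$ suffices.

Put $\Delta_0:=Q_0$ and $\Delta_l:=Q_l-Q_{l-1}$ in each coordinate. For $\mathbf l\in\mathbb N_0^d$ with support $u$ and $n:=|u|$, let $\Delta_{\mathbf l}:=\bigotimes_j\Delta_{l_j}$. Both its number of points and the absolute sum of its weights are at most

$$M_{\mathbf l}:=\prod_{j\in u}2^{l_j+1}.$$

Let $t_j:=nb_j/\delta$. We apply (4.7) successively in the coordinates $j\in u$, and then Cauchy's estimate on polydiscs with radii $1/t_j$. This gives

$$|\Delta_{\mathbf l}\phi|\le\prod_{j\in u}\big(C2^{-l_j\kappa/2}\big)\sum_{\nu\in\{2,\kappa\}^u}\sup_B|\partial^\nu\phi|\le A\prod_{j\in u}\Big(C2^{-l_j\kappa/2}\,t_j^2\max\{1,t_j\}^{\kappa-2}\Big).$$

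The inequality $T^i/i!\le e^T$ with $T=(n/\delta)^{1/\beta}$, followed by Young's inequality, shows that

$$\prod_j\max\{1,t_j\}\le\exp\big(\beta(n/\delta)^{1/\beta}\big)\le\exp\big(n+(\beta-1)\delta^{-1/(\beta-1)}\big).$$

Consequently, for a suitable $C_1=C_1(\kappa)$,

$$|\Delta_{\mathbf l}\phi|\le A\exp\big(C\delta^{-1/(\beta-1)}\big)\,\omega_{\mathbf l},\qquad\omega_{\mathbf l}:=\prod_{j\in u}\big(C_12^{-l_j\kappa/2}t_j^2\big). \tag{4.8}$$

Let $q:=1/(r+1)$. Then $\kappa q/2>1-q$, $2q\beta>1$ and $2q<1$. We sum first over the levels and then over the supports of size $n$, and use $n^n\le e^nn!$. This yields

$$S:=\sum_{\mathbf l}\omega_{\mathbf l}^qM_{\mathbf l}^{1-q}\le\sum_{n\ge0}\frac1{n!}\Big(C\Big(\frac n\delta\Big)^{2q}\sum_jb_j^{2q}\Big)^n\le\sum_{n\ge0}\frac{(C\delta^{-2q})^n}{(n!)^{1-2q}}\le\exp\big(C\delta^{-2/(r-1)}\big).$$

The last step uses $2q/(1-2q)=2/(r-1)$ and $X^n/(n!)^\zeta\le2^{-n}\exp(\zeta(2X)^{1/\zeta})$ for $X,\zeta>0$.

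Set $\tau:=(S/N)^{1/q}$ and define

$$\mathcal L:=\{\mathbf l:\omega_{\mathbf l}\ge\tau M_{\mathbf l}\},\qquad Q:=\sum_{\mathbf l\in\mathcal L}\Delta_{\mathbf l}.$$

Then

$$\sum_{\mathbf l\in\mathcal L}M_{\mathbf l}\le\tau^{-q}S=N,\qquad\sum_{\mathbf l\notin\mathcal L}\omega_{\mathbf l}\le\tau^{1-q}S=S^{r+1}N^{-r}.$$

The series $\sum_{\mathbf l}\Delta_{\mathbf l}\phi$ converges absolutely. Its sum is $\int\phi\,d\gamma_B$, because its partial sums over cubes are product rules that converge weakly to $\gamma_B$. The lemma follows from (4.8) and $1/(\beta-1)<2/(r-1)$. $\square$

For a design and a unit vector $\vartheta\in\mathbb S^{d-1}$, put $F_\vartheta(t):=\sum_iw_i\mathbf 1\{\langle\vartheta,y_i\rangle\le t\}$. We set $K_0*F_\vartheta:=F_\vartheta$.

**Lemma 4.4.** *Let $d\ge3$ be odd and let $K$ be a kernel. There is $c=c(d,K)>0$ such that every design of size $N$ and every $0\le h\le cN^{-1/d}$ satisfy*

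$$\sup_\vartheta\|K_h*F_\vartheta-\Phi\|_\infty\ge cN^{-1/2-1/(2d)}.$$

*Proof of Lemma 4.4.* Let $n:=\lceil(2N)^{1/d}\rceil$. Consider the trigonometric polynomials with frequencies in $\{1,\dots,n\}^d$, with the inner product of normalized Lebesgue measure on $[-\pi,\pi]^d$. Those vanishing at all $y_i$ form a subspace of dimension at least $n^d/2$. Let $(T_l)$ be an orthonormal basis of it. The function $n^{-d}\sum_l|T_l|^2$ has mean at least $1/2$. It is at most $1$, as one sees by completing the basis.

Fix a Schwartz function $\chi\ge0$ that is positive on $[-\pi,\pi]^d$ and has a compactly supported Fourier transform. Then $\psi:=\chi\,n^{-d}\sum_l|T_l|^2$ satisfies

$$0\le\psi\le\chi,\qquad\psi(y_i)=0,\qquad\int\psi\,d\gamma\ge c_0(d)>0.$$

Write $\psi(y)=\int u(\zeta)e^{\mathrm i\langle\zeta,y\rangle}d\zeta$. The function $u$ is smooth and supported in $|\zeta|\le W:=CN^{1/d}$. By Plancherel's theorem, $\|u\|_{H^1}\le C$.

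If $hW$ is small, then $\hat K(h\omega)\ge1/2$ for $|\omega|\le W$. So we may define

$$u_\vartheta(\omega):=\frac{u(\omega\vartheta)\,\omega^{d-1}}{2\hat K(h\omega)},\qquad\psi_\vartheta(t):=\int_{\mathbb R}u_\vartheta(\omega)e^{\mathrm i\omega t}d\omega.$$

Let $\mathcal E_\vartheta:=K_h*F_\vartheta-\Phi$. The finite signed measure $d\mathcal E_\vartheta$ has Fourier transform $\hat K(h\omega)\sum_iw_ie^{\mathrm i\omega\langle\vartheta,y_i\rangle}-e^{-\omega^2/2}$. Since $d-1$ is even, integration by parts and polar coordinates give

$$-\int_{\mathbb S^{d-1}}\int_{\mathbb R}\psi_\vartheta'\,\mathcal E_\vartheta\,dt\,d\vartheta=\sum_iw_i\psi(y_i)-\int\frac{u(\zeta)e^{-|\zeta|^2/2}}{\hat K(h|\zeta|)}\,d\zeta. \tag{4.9}$$

The sum vanishes. The last integral equals $\int\psi\,d\gamma+O(h)$, because $\|u\|_2\le C$ and $|1/\hat K(h|\zeta|)-1|\le Ch|\zeta|$ on the support of $u$. Thus (4.9) has modulus at least $c_0/2$.

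On the other hand, the Cauchy–Schwarz inequality and Plancherel's theorem give $\|\psi_\vartheta'\|_1\le C\|\omega u_\vartheta\|_{H^1}$. Also

$$\int_{\mathbb S^{d-1}}\|\omega u_\vartheta\|_{H^1}^2\,d\vartheta\le CW^{d+1}\|u\|_{H^1}^2.$$

Hence $c_0/2\le CW^{(d+1)/2}\sup_\vartheta\|\mathcal E_\vartheta\|_\infty$, which is the claim. $\square$

### 4.2. Proof of the Main Results

We call a quantity *negligible* if it is $O(N^{-n})$ for every $n$, uniformly in $d$, $g$ and $x$.

*Proof of Theorem 3.1.* Put $\ell:=\log N$. By the restrictions on $\sigma$, we can choose $r'\in(\max\{r,1\},2\beta-1)$ and $\eta,\theta\in(0,1)$ such that

$$\theta\big(\sigma-4a(1+\eta)\big)>1,\qquad\nu:=\sigma-1+\eta+\frac{a(1+\eta)}2<\frac{r'-1}2. \tag{4.10}$$

Set

$$R:=\ell^{(1+\eta)/2},\qquad R_j:=R\sqrt{1+\log j},\qquad\delta:=\ell^{-\nu}.$$

Let $Q$ be the design of Lemma 4.3 for these parameters and the exponent $r'$. We split the error as

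$$e_N(x)=\Big(Q\phi_x-\int\phi_x\,d\gamma_B\Big)+\int\phi_x\,d(\gamma_B-\gamma)+\Big(\int\phi_x\,d\gamma-p(x)\Big). \tag{4.11}$$

For $y\in B$ we have $\|y\|_b\le CR$, so $\Lambda(y)\le\Lambda_N:=C\ell^{a(1+\eta)/2}$. Our choices give $\Lambda_N\delta/h\le C\ell^{1-\eta}$, and $\Lambda_N\delta\le1$ for large $N$. By (2.1), $|\operatorname{Im}g_k|\le\Lambda_N\delta$ on the $\delta$-neighborhood of $B$. There, (2.3) and (A1) imply

$$|\phi_x|\le Ce^{C\ell^{1-\eta}},\qquad|\phi_x-\phi_{x'}|\le C\frac{\Lambda_N}he^{C\ell^{1-\eta}}\|x-x'\|. \tag{4.12}$$

Both prefactors are $N^{o(1)}$. By (4.10), so is $\exp(C\delta^{-2/(r'-1)})$. We apply Lemma 4.3 to $\phi_x$ and to $\phi_x-\phi_{x'}$. It shows that the first term of (4.11) is bounded by $N^{-r'+o(1)}$ and has Lipschitz constant at most $N^{-r'+o(1)}$ in $x$.

The second term is negligible. Indeed, $|\phi_x|\le\|K_*\|_1^m$ on $\mathbb R^d$, and for $R\ge2$,

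$$\gamma(\mathbb R^d\setminus B)\le2e^{-R^2/2}\sum_jj^{-R^2/2}\le Ce^{-\ell^{1+\eta}/2}.$$

For the third term, Lemma 4.1 provides the radius $\varrho\ge c\ell^{-4a(1+\eta)}$. By (4.1), (4.6) and Lemma 4.2, this term has modulus at most

$$C\exp(-c\ell^{1+\eta})+C\exp\big(-c\ell^{\theta(\sigma-4a(1+\eta))}\big).$$

This is negligible by (4.10). Since $r'>r$, both estimates in (3.1) follow. $\square$

*Proof of Theorem 3.2.* Let $\varepsilon:=N^{-r}$. By (3.1),

$$\{p\ge\alpha+\varepsilon\}\subseteq\{p_N\ge\alpha\}\subseteq\{p\ge\alpha-\varepsilon\},$$

which gives (3.2).

Assume (S), and let $N$ be so large that $2c_S^2\varepsilon<1$ and $[\alpha-5\varepsilon,\alpha+5\varepsilon]\subset\mathcal I$. Put

$$\alpha':=\alpha-e_N(x_N),\qquad D:=\|x_N-x(\alpha')\|.$$

Then $|\alpha'-\alpha|\le\varepsilon$ and $p(x_N)\ge\alpha'$. By (S) and (3.2), $\min\{D,1\}^2\le2c_S^2\varepsilon$, so $D<1$.

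Let $\Delta:=2\varepsilon(D+\varepsilon)$ and $\bar x:=x(\alpha'+\Delta)$. Then $\|\bar x-x_N\|\le D+c_S\Delta$, and the second estimate in (3.1) gives

$$p_N(\bar x)\ge\alpha'+\Delta+e_N(x_N)-\varepsilon(D+c_S\Delta)-\varepsilon^2=\alpha+\Delta\big(\tfrac12-c_S\varepsilon\big)\ge\alpha.$$

Thus $\bar x$ is admissible for $(\mathrm P_N)$, and $f(x_N)\le v(\alpha'+\Delta)\le v(\alpha')+c_S\Delta$. Using (S) again, we get $D^2\le2c_S^2\varepsilon(D+\varepsilon)$, and so $D\le C\varepsilon$. The assertion now follows from (3.2) and the Lipschitz continuity of $x(\cdot)$ and $v(\cdot)$. $\square$

**Remark 4.1.** Under (S), the rate $O(N^{-r})$ for the solutions needs (A2) only near $x(\alpha)$, provided that $\sup_x\mathbb P(\min_k|g_k(x,\xi)|\le t)\to0$ as $t\downarrow0$. The first two terms of (4.11) were bounded using only (A1). The third tends to zero uniformly by (4.6) and dominated convergence. Hence $\sup_x|e_N(x)|\to0$, and (S) gives $x_N\to x(\alpha)$ as in the first step above. One then applies Theorem 3.2 on a neighborhood of $x(\alpha)$.

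*Proof of Theorem 3.3.* Run the algorithm on $g^0(x,y):=y_1-x$, and denote the chosen points by $y^{(1)},\dots,y^{(N)}$. Write $y=(y_1,y')$ with $y'\in\mathbb R^{2N}$. Let $\Pi$ be the orthogonal projection onto an $N$-dimensional subspace orthogonal to all $(y^{(i)})'$. With $\tau:=b_{2N+1}$, define

$$\varphi(y):=\sqrt{1+\tau^2|\Pi y'|^2}-1,\qquad g^1:=g^0+\varphi.$$

The function $\varphi$ is convex, and it vanishes together with its gradient at all chosen points. So the algorithm returns the same decision for $g^0$ and $g^1$.

We check the assumptions for $g^1$; the case of $g^0$ is simpler. Since $\partial_1g^1=1$, (A2) holds. Let $\|z-y\|_b<1/2$ and $\zeta:=\tau\Pi z'$. Then $|\operatorname{Im}\zeta|<1/2$, and so

$$\operatorname{Re}(1+\zeta^\top\zeta)\ge\tfrac34+|\operatorname{Re}\zeta|^2\ge|\zeta|^2.$$

Thus $\sqrt{1+\zeta^\top\zeta}$ is holomorphic, with gradient of norm at most $1$. This gives $|g^1(x,z)-g^1(x,y)|\le\|z-y\|_b$, and hence (A1).

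The probability functions are $p^0=\Phi$ and $p^1(x)=\mathbb E\,\Phi(x-\varphi(\xi))$. The solutions $x^0,x^1$ are their $\alpha$-quantiles. Since $\varphi\ge0$ and $\mathbb E\varphi\le N\tau^2/2\le1/2$, the quantiles at levels near $\alpha$ lie in a fixed compact interval. On this interval, the derivatives of $p^0$ and $p^1$ have a positive lower bound independent of $N$. This proves the Lipschitz properties in (S). The growth condition holds because $f(x)=x$.

By the Paley–Zygmund inequality, $|\Pi\xi'|^2\ge N/2$ with probability at least $1/12$. On this event, $\varphi\ge N\tau^2/5$. Therefore

$$p^0(x^0)-p^1(x^0)\ge c(\alpha)\,\mathbb E\min\{\varphi,1\}\ge cN\tau^2\ge cN^{1-2\beta}. \tag{4.13}$$

As $p^1$ is increasing and $1$-Lipschitz, we obtain $x^1-x^0\ge cN^{1-2\beta}$. The returned decision is at least half this distance from one of the two solutions. $\square$

**Remark 4.2.** Assumption (A2) cannot be replaced by nondegeneracy of the individual constraints. Consider an algorithm that uses only values of $g$, and run it on the pair $(g^0,g^0)$. An extreme point $w$ of

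$$\{w\in[-1,1]^{2N}:\langle w,(y^{(i)})'\rangle=0\text{ for all }i\}$$

has at least $N$ entries equal to $\pm1$. The pair $(g^0,\,g^0+\tau\langle w,y'\rangle)$ satisfies (A1) and produces the same answers. The first inequality in (4.13), with $\varphi=\max\{0,\tau\langle w,y'\rangle\}$, shows that the solutions differ by at least $c\tau\sqrt N$. So the exponent is then at most $\beta-1/2$.

*Proof of Theorem 3.4.* (i) Choose $J$ with $mL^2\sum_{j>J}b_j^2\le L^{-2}/2$. After adding dummy variables we may assume $d>J$. Write $y=(y',y'')$ with $y'\in\mathbb R^J$, and let $\gamma_J$ and $\rho_J$ be the standard Gaussian law and density on $\mathbb R^J$. By (2.1), for every fixed real $y''$, the function $(x,y')\mapsto g(x,y',y'')$ satisfies (A1) and (A2) with $2L$ in place of $L$. Put

$$P_x(y''):=\gamma_J\{y':g(x,y',y'')\le0\}.$$

Choose $r'\in(r,2\beta-1)$ and $\eta>0$ with $r'(1-4J\eta)>r$. Set $h:=N^{-\eta}$ and $M:=\lfloor N^{1-4J\eta}\rfloor$. We construct one design in $y'$ and one in $y''$.

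Let $R\to\infty$ in Lemma 4.1. By Montel's theorem, the conditional distribution function of $g$ given $y''$ is holomorphic and uniformly bounded on a fixed polydisc around zero. Taylor's theorem, (4.6) and the vanishing moments of $K$ give

$$\int\phi_x(y',y'')\,d\gamma_J(y')=P_x(y'')+O(h^n)\qquad\text{for every }n.$$

Let $Q'$ have the points $h^2\mathbb Z^J\cap[-1/h,1/h]^J$ and the weights $h^{2J}\rho_J(y')$. For large $N$ it has at most $h^{-4J}$ points. By (A1), the $y'$-derivatives of order $n$ of $\phi_x\rho_J$ have $L^1$-norm $O(h^{-n})$. Poisson's summation formula therefore shows that the rule on the full lattice has error $O(h^n)$ for every $n>J$. The omitted points contribute a negligible amount. Hence

$$\sup_{y''}|Q'\phi_x(\cdot,y'')-P_x(y'')|\quad\text{is negligible}. \tag{4.14}$$

Next let $Q$ and $\phi_x^*$ be the design and the integrand from the proof of Theorem 3.1, for size $M$, exponent $r'$ and some $\sigma\in(1,\beta)$. Put

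$$\psi_x(y):=\int\phi_x^*(z,y'')\,d\gamma_J(z).$$

Since $a=0$, the first bound in (4.12) holds on the $\delta$-neighborhood of all of $\mathbb R^d$, and so it also holds for $\psi_x$. The estimates of the first two terms of (4.11) give $|Q\psi_x-\int\psi_x\,d\gamma|\le M^{-r'}$. Lemmas 4.1 and 4.2, applied for fixed $y''$, show that $\sup_y|\psi_x(y)-P_x(y'')|$ is negligible.

Let $Q''$ be the image of $Q$ under $y\mapsto y''$. Its weights have absolute sum at most $M$, so $|Q''P_x-p(x)|\le2M^{-r'}$ for large $N$. By (4.14), the product design $Q'\otimes Q''$ has error at most $3M^{-r'}\le N^{-r}$. It has at most $N$ points.

(ii) Choose an odd $d\ge3$ with $d>1/\eta$. If $K$ has finite order, let $n\ge1$ be the order of its first nonvanishing moment, and also require $d>2n$. For $\vartheta\in\mathbb S^{d-1}$, the constraints

$$\langle\vartheta,y\rangle-x\qquad\text{and}\qquad2(\langle\vartheta,y\rangle-x)$$

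satisfy (A1) and (A2) with $L=2d^\beta$. Both have $p=\Phi$. Their estimators are $K_h*F_\vartheta$ and $K_{h/2}*F_\vartheta$. Let $\epsilon$ be the supremum of the uniform errors over these constraints.

If $h\le N^{-\eta}$ or no smoothing is used, then $hN^{1/d}\to0$. Lemma 4.4 gives $\epsilon\ge cN^{-1/2-1/(2d)}$, which exceeds $N^{-1/2-\eta}$ for large $N$.

Finally, let $K$ have finite order and let $h>0$ be arbitrary. The identity

$$(K_h-K_{h/2})*\Phi=K_{h/2}*(K_h*F_\vartheta-\Phi)-K_h*(K_{h/2}*F_\vartheta-\Phi)$$

shows that $D(h):=\|(K_h-K_{h/2})*\Phi\|_\infty\le2\|K\|_1\epsilon$. The function $D$ is continuous and has three further properties.

- It is positive. Otherwise $\hat K(\omega)=\hat K(\omega/2)$ for all $\omega$, which forces $\hat K\equiv1$.
- By Taylor's theorem, $h^{-n}D(h)$ has a positive limit as $h\to0$.
- It stays away from zero as $h\to\infty$, because $((K_h-K_{h/2})*\Phi)(ht)\to\bar K(t)-\bar K(2t)\not\equiv0$.

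Thus $\epsilon\ge c\min\{h,1\}^n$. If $\epsilon\ge N^{-1/2}$, we are done. Otherwise $h\le CN^{-1/(2n)}$ for large $N$. Since $d>2n$, Lemma 4.4 applies again. $\square$

## 5. Conclusions

For Gaussian uncertainty and analytic constraints with a uniform linear independence condition, we determined the optimal deterministic convergence exponent for stable problems with joint probabilistic constraints. It equals $2\beta-1$, and the KDE attains it up to an arbitrarily small loss, independently of the number of random variables. In the sense of Theorem 3.4, the kernels that do so are exactly those of infinite order. This answers the questions of [3] on convergence speed, kernel and bandwidth for this class of problems.

The results require a known distribution and freely chosen samples, so they do not apply to observed data. The kernel and the weights take both signs. Hence $p_N$ may leave $[0,1]$ by a small amount, and convexity of the exact problem need not be preserved. We count samples, not the work needed to solve $(\mathrm P_N)$. The threshold $N_0$ from the proofs is large, and we have not tested the method numerically.

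For $a>0$, the restriction $\beta>1+9a/2$ is unlikely to be sharp. It also remains open whether the same exponent can be reached for a continuum of constraints, such as pressure bounds that must hold at all times.
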